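# Gaussian approximation of non-Donsker empirical processes: sharp envelope and entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform approximation of the partial sums of an empirical process by partial sums of independent Gaussian processes whose common law may change with the sample size. The indexing class is countable with bounded means, but need be neither Donsker nor pregaussian. If its uniform entropy (not the square root of the entropy) is integrable, or if it is VC-major, the approximation is possible if and only if the smallest envelope has tail $o(t^{-2})$. No weaker bound on the entropy suffices. For VC classes we obtain the exact rate when this tail is regularly varying with index $-2$. For the normed empirical moment generating function process of a $d$-variate standard normal sample the approximation holds only for $d=1$, while the maximum has a Gumbel limit for $d=2$ and a Fréchet limit for $d\ge3$.

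Keywords: Empirical processes, invariance principle, uniform entropy, weak $L_2$ envelope, empirical moment generating function, extreme value distribution.

AMS subject classifications: 60F17, 60G70, 62E20.

## 1 Introduction

Let $X_1,X_2,\ldots$ be a random sample from a distribution $F$ on a measurable space, and abbreviate $\int g\,dF$ to $Fg$. A class $\mathscr G$ of integrable functions indexes the empirical process $S_n(g)=n^{-1/2}\sum_{i\le n}[g(X_i)-Fg]$, and many test statistics have the form $M_n=\sup_{g\in\mathscr G}S_n(g)$. We take $\mathscr G$ to be countable throughout. An envelope is a finite measurable function $G\ge\sup_{g}|g|$.

Dudley & Philipp (1983) showed that the Donsker property amounts to an invariance principle, in which the summands are matched with independent copies of one tight Gaussian process. We let that process change with $n$. A *Gaussian array* consists, for each $n$, of independent and identically distributed centred Gaussian processes $Y_{n1},\ldots,Y_{nn}$ indexed by $\mathscr G$ and defined jointly with the sample. Its error is

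$$D_n=n^{-1/2}\max_{k\le n}\,\sup_{g\in\mathscr G}\Big|\sum_{i\le k}[g(X_i)-Fg-Y_{ni}(g)]\Big| . \tag{1}$$

The Gaussian process $Z_n=n^{-1/2}\sum_{i\le n}Y_{ni}$ then satisfies $\sup_g|S_n(g)-Z_n(g)|\le D_n$. It is possible that $D_n\to0$ while $M_n\to\infty$.

The motivating example is the normed empirical moment generating function (emgf) process, the score process for testing homogeneity in an exponential family mixture. In the normal case Hartigan (1985) found that its maximum diverges, and Bickel & Chernoff (1993) obtained a Gumbel limit. Stewart & Robinson (2003) treated general $F$ on the line by first approximating the whole process by a sequence of Gaussian processes. That step builds on Csörgő *et al.* (1986a,b), and depends on the functions being monotone in a real variable. Stewart & Robinson point out that their envelope condition is much weaker than a known sufficient condition for the Donsker property. This raises the question of which classes can be approximated in this way.

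On general sample spaces the classical results lead to a limit. With $H$ the uniform entropy defined in section 2, a class is Donsker if $FG^2<\infty$ and $\int_0^1H^{1/2}<\infty$ (Koltchinskii, 1981; Pollard, 1982). Alexander (1987) showed that a VC-subgraph class is Donsker if it is pregaussian and

$$t^2F(G>t)\to0\quad\text{as }t\to\infty , \tag{2}$$

and that under weak assumptions these conditions are also necessary. Berthet & Mason (2006) bound (1) for uniformly bounded Donsker classes. Chernozhukov *et al.* (2014) and Giessing (2023) approximate suprema over classes that may grow with $n$, but they work with square integrable envelopes. A fixed VC-subgraph class with such an envelope is already Donsker.

We prove that pregaussianity can be dropped altogether. Suppose that the means $Fg$ are bounded, that $G$ is the smallest envelope, and that

$$\int_0^1H(\varepsilon)\,d\varepsilon<\infty . \tag{3}$$

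Then a Gaussian array with $D_n\to0$ in probability exists if and only if (2) holds. The square root of the classical condition is missing from (3), and it cannot be restored. For every non-increasing, non-integrable bound on $H$ we construct a class that obeys this bound and (2), and for which $S_n$ cannot be approximated by any sequence of centred Gaussian processes.

We give two kinds of application. For VC-type classes with unit-bounded second moments and envelope tail $O(t^{-2})$, the maximum is at most of order $(\log\log n)^{1/2}$; under a slight strengthening of (2), the law of a divergent maximum is consistently estimated by a wild bootstrap. We also find the limit law of the maximum of the normal emgf process in every dimension $d\ge2$.

Section 2 contains a coupling inequality, which section 3 turns into bounds on (1). Section 4 shows that the conditions are sharp. Maxima are treated in section 5 and examples in section 6. The proofs are collected in section 7.

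## 2 Some coupling preliminaries

The letter $C$ denotes a constant, universal unless the context says otherwise, and $\|\cdot\|_Q$ is the norm of $L_2(Q)$. Let $e^{H(\varepsilon)}$ be the supremum, over probability measures $Q$ with $0<\|G\|_Q<\infty$, of the least number of closed $L_2(Q)$ balls of radius $\varepsilon\|G\|_Q$ that cover $\mathscr G$. The centres are arbitrary, so $H(1)=0$. Multiplying $\mathscr G$ and $G$ by the indicator of a set does not increase $H$, as is seen by conditioning $Q$ on that set.

**Condition A.** *The quantity $J=1+\int_0^1H(\varepsilon)\,d\varepsilon$ is finite.*

A *bridge* is a centred Gaussian process $B$ with $EB(f)B(f')=Fff'-FfFf'$. We index bridges by whichever countable subset of $L_2(F)$ is needed, and enlarge the probability space freely. Given independent bridges $B_1,\ldots,B_n$, write $D_n(\mathscr F)$ for (1) with the class $\mathscr F$ in place of $\mathscr G$ and $B_i$ in place of $Y_{ni}$.

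The next condition describes finitely many classes living on separate parts of the sample space. The number $N_m$ acts as the effective sample size of the $m$th part.

**Condition B.** *The countable classes $\mathscr G_0,\ldots,\mathscr G_M$ have envelopes $G_m$ with disjoint supports, and each has uniform entropy at most $H$. There are numbers $\sigma_m$ and $1\le N_m\le n$ with $N_{m+1}\ge2N_m$ such that*

$$FG_m^2\le\sigma_m^2\quad\text{and}\quad G_m\le\sigma_m(n/N_m)^{1/2}.$$

**Theorem 2.1.** *Suppose that condition B holds for a non-increasing function $H$ with $H(1)=0$ and $J<\infty$. Put*

$$\psi(N)=JN^{-1/96}+\int_0^1 1\Big\{H(\varepsilon)+\log\frac1\varepsilon>\frac{\log N}{24}\Big\}\,[1+H(\varepsilon)]^{1/2}\,d\varepsilon .$$

*Then independent bridges $B_1,\ldots,B_n$ can be constructed so that*

$$\sum_mED_n(\mathscr G_m)\le C\sum_m\sigma_m\psi(N_m).$$

Reducing to a finite net and then coupling in finite dimensions is the scheme of Dudley & Philipp (1983) and Berthet & Mason (2006), and our smoothing argument descends from Yurinskii (1977). The new feature is that each part has its own net, time grid and smoothing scale within a single coupling. Partitioning the sample space was used by van der Vaart (1996) to prove Donsker theorems.

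## 3 Establishing the Gaussian approximation

For $u>0$ define the upper quantile function of the envelope and its rescaled version,

$$q(u)=\inf\{t\ge0\mid F(G>t)\le u\},\qquad c(u)=u^{1/2}q(u).$$

Both vanish for $u\ge1$. The weak $L_2$ norm $\|G\|_{2,\infty}=\sup_tt\,F(G>t)^{1/2}$ equals $\sup_uc(u)$, and (2) says that $c(u)\to0$ as $u\to0$.

Let $A_n=\{G\le q(1/n)\}$. A *truncated array* is a Gaussian array of the form $Y_{ni}(g)=B_i(g1_{A_n})$. Truncated covariances of this kind appear for real variables in Major (1979), and for monotone classes in Csörgő *et al.* (1986b).

**Theorem 3.1.** *Suppose that condition A holds, and put $N_m=2^{2^m-1}$. There are weights $w_m\ge0$, depending only on $H$ and satisfying $\sum_mw_m\le CJ$, and a truncated array such that for every $n$*

$$ED_n\le4\sup_{nu\le1}c(u)+\sum_{m\ge0}w_m\sup_{N_m\le nu\le N_{m+1}}c(u). \tag{4}$$

*In particular $ED_n\le CJ\|G\|_{2,\infty}$, and (2) implies that $ED_n\to0$.*

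A simpler bound is available under either of the following conditions.

**Condition C** (VC-type). *There are $a,v\ge1$ such that $H(\varepsilon)\le v\log(a/\varepsilon)$ for $0<\varepsilon\le1$.*

**Condition D** (VC-major). *The sets $\{g>t\}$, for $g\in\mathscr G$ and $t\in\mathbb R$, form a VC class.*

Condition C implies condition A. It holds for a VC-subgraph class with any envelope, with constants depending only on the VC index (van der Vaart & Wellner, 1996, Theorem 2.6.7).

**Theorem 3.2.** *Suppose that condition C or D holds. There are $\nu\in(0,1/4]$ and $C$, depending only on $a$ and $v$ or on the VC index, and a truncated array such that for every $n$*

$$ED_n\le C\sup_{0<u<1}c(u)\min\{nu,\,1/(nu)\}^{\nu}. \tag{5}$$

**Remarks** Both bounds hold for each $n$ separately, so the class may depend on $n$. Monotone functions on the line satisfy condition D. For a fixed monotone class, Theorem 3.2 therefore recovers the approximation of Csörgő *et al.* (1986b), up to the choice of truncation, and makes it simultaneous in $k\le n$.

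The form of (3) has a simple explanation. The $m$th term of (4) comes from a region whose effective sample size is about $e^{2^m}$, so a net of entropy about $2^m$ can be coupled there. Let $\varepsilon_m$ be the radius of such a net. Chaining below this radius costs roughly $2^{m/2}\varepsilon_m$, and the $L_2$ norm of the envelope on the region supplies a second factor $2^{m/2}$. The sum $\sum_m2^m\varepsilon_m$ is a discrete form of $\int H$.

## 4 Main result

**Theorem 4.1.** *Suppose that $G=\sup_g|g|$ is finite, that $\sup_g|Fg|<\infty$, and that condition A or D holds.*

1. *There is a Gaussian array with $D_n\to0$ in probability if and only if (2) holds. In that case a truncated array has $ED_n\to0$.*
2. *There is a Gaussian array with $D_n=O_p(1)$ if and only if $\|G\|_{2,\infty}<\infty$.*
3. *If condition C or D holds and $c$ is slowly varying at zero, then a truncated array has $ED_n=O(c(1/n))$, and no Gaussian array has $D_n=o_p(c(1/n))$.*

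**Remarks** The existence statements hold for any envelope, and the non-existence statements need no entropy condition. The latter use the maximum over $k$ in (1); we do not claim them for couplings at the single time $k=n$.

The theorem separates the two hypotheses of Alexander (1987). The envelope condition alone decides whether there is an invariance principle. Pregaussianity is needed only to make the approximating processes converge.

The next result shows that (3) cannot be weakened, even for couplings at a single time.

**Theorem 4.2.** *Let $h:(0,1]\to[0,\infty)$ be non-increasing with $\int_0^1h=\infty$. There are a distribution $F$, a countable class $\mathscr G$ and an envelope $G$ satisfying (2), with*

$$\sup_gFg^2\le1\quad\text{and}\quad H(\varepsilon)\le\min\{h(\varepsilon),\,20/\varepsilon\},$$

*and integers $n_r\to\infty$ with the following property. For all large $r$, every centred Gaussian process $Z$ defined jointly with the sample satisfies*

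$$P\Big\{\sup_g|S_{n_r}(g)-Z(g)|>r\Big\}\ge\frac14 .$$

This class has $\int_0^1H^{1/2}<\infty$, so the Koltchinskii–Pollard condition is not sufficient. The sample space in the construction is countable. Adjoining the functions $G1_{\{x\}}$ makes $G$ the smallest envelope and adds at most $1+\varepsilon^{-2}$ to the covering numbers.

## 5 Consequences for the maximum

Write $\ell_n=\log\log n$. With $e_1,e_2,\ldots$ independent random signs, independent of the sample, define the wild bootstrap maximum

$$M_n^*=\sup_g\,n^{-1/2}\sum_{i\le n}e_i\Big[g(X_i)-n^{-1}\sum_{j\le n}g(X_j)\Big].$$

**Theorem 5.1.** *Suppose that condition C holds, and let $Z_n$ come from the array of Theorem 3.2.*

1. *If $\|G\|_{2,\infty}<\infty$ and $\sup_gFg^2\le1$, then*
$$M_n=E\sup_gZ_n(g)+O_p(1)\quad\text{and}\quad E\sup_gZ_n(g)\le[1+o(1)](v\ell_n)^{1/2}.$$
2. *If $c(u)\log\log(1/u)\to0$ as $u\to0$, and $M_n\to\infty$ in probability, then*
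$$\sup_x\big|P\{M_n\le x\}-P\{\sup_gZ_n(g)\le x\}\big|\to0$$
*and, in probability,*
$$\sup_x\big|P\{M_n^*\le x\mid X_1,\ldots,X_n\}-P\{M_n\le x\}\big|\to0 .$$

The first statement shows that the rate found for normal mixtures is an upper bound for all such classes. The second calibrates $M_n$ without restricting the class and without knowing whether a limit law exists.

## 6 Examples

Parameters are restricted to rational points, which by continuity does not change the maxima.

### 6.1 The emgf process

Let $F$ be a distribution on $\mathbb R^d$ whose cumulant generating function $K$ is finite on a set $\Theta$ with non-empty interior. Let $g_\theta(x)=\exp\{\theta\cdot x-K(2\theta)/2\}$, for $2\theta$ in that interior. The functions $\log g_\theta$ lie in a space of dimension $d+1$, so the class is VC-subgraph, and $Fg_\theta^2=1$. The smallest envelope is $\exp(K^*/2)$, where $K^*$ is the Legendre transform of $K$.

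Assume that $K^*(X_1)$ is almost surely finite. By Theorem 4.1, a Gaussian array with $D_n\to0$ in probability exists if and only if

$$e^sF(K^*>s)\to0\quad\text{as }s\to\infty .$$

When $d=1$, Chernoff's bound gives $e^sF(K^*>s)\le2$, so $D_n=O_p(1)$ is always attainable.

For the gamma distribution with shape $\alpha$ we have $K^*(x)=x-\alpha-\alpha\log(x/\alpha)$, and $e^sF(K^*>s)\to(\alpha/e)^\alpha/\Gamma(\alpha+1)>0$. Stewart & Robinson (2003) restricted the parameter set in this example because their condition failed. For the full parameter set, no Gaussian array has $D_n\to0$.

### 6.2 Normal

For the standard normal distribution on $\mathbb R^d$,

$$g_\theta(x)=G(x)e^{-|\theta-x/2|^2},\qquad G(x)=e^{|x|^2/4}.$$

The chi-squared tail gives $c(u)^2\sim[\log(1/u)]^{d/2-1}/\Gamma(d/2)$. By Theorem 4.1 the optimal order of $D_n$ is $(\log n)^{(d-2)/4}$. For $d=1$ this is the rate obtained by Stewart & Robinson (2003) at $k=n$. For $d\ge2$ the invariance principle fails, but (5) still determines the limit law of the maximum.

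**Theorem 6.1.** *Let $F$ be standard normal on $\mathbb R^d$. If $d=2$, then for all real $x$*

$$P\{M_n^2-2\ell_n-\log\ell_n+\log16\pi\le2x\}\to\exp\{-e^{-x}\}.$$

*If $d\ge3$, then for all $x>0$*

$$P\{\Gamma(d/2)^{1/2}(\log n)^{-(d-2)/4}M_n\le x\}\to\exp\{-x^{-2}\}.$$

### 6.3 A mixture of regressions

Let $X=(z,y)$, with $z$ uniform on $(0,1)$ and $y$ an independent standard normal variable. Testing for a subpopulation with regression slope $\theta$ leads to the normed scores

$$g_\theta(z,y)=\lambda(\theta)^{-1/2}e^{\theta zy-\theta^2z^2/2},\qquad\lambda(\theta)=\int_0^1e^{\theta^2z^2}dz\asymp\frac{e^{\theta^2}}{1+\theta^2}.$$

This is a VC-subgraph class on a two-dimensional sample space. Completing the square and using $z^2/(1+z^2)\le z/2$ gives an envelope with $G^2=C(1+y^2)e^{zy^2/2}$.

For large $t$ define $y_t>0$ by $G(1,y_t)=t$. The event $G>t$ requires $w=(y^2-y_t^2)/2>0$ and $1-z\le6w/y_t^2$. Hence

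$$F(G>t)\le Cy_t^{-3}e^{-y_t^2/2}\le Ct^{-2}(\log t)^{-1/2},$$

and Theorem 3.2 gives $ED_n=O((\log n)^{-1/4})$. As $\eta\to\infty$ we have $Fg_\eta\to0$ and $Fg_\theta g_\eta\to0$ for each fixed $\theta$. So $M_n\to\infty$ by the finite-dimensional central limit theorem, and both parts of Theorem 5.1 apply.

## 7 Proofs

### 7.1 Proof of Theorem 2.1

Discard any $m$ with $FG_m^2=0$. Write $I(\delta)=\int_0^\delta(1+H)^{1/2}$, which is concave and satisfies $I(\delta)^2\le\delta J$. Let $\varepsilon_m$ be the smallest of $1,\frac12,\frac14,\ldots$ for which $H(\varepsilon)+\log(1/\varepsilon)\le(\log N_m)/24$. Then

$$\varepsilon_m\ge N_m^{-1/24},\qquad I(\varepsilon_m)\le2I(\varepsilon_m/2)\le2\psi(N_m).$$

Choose a set $T_m$ of $p_m\le e^{H(\varepsilon_m)}\le N_m^{1/24}$ functions, and for each $g\in\mathscr G_m$ an element $\pi g\in T_m$ with $\|g-\pi g\|_F\le\varepsilon_m\|G_m\|_F$. By clipping we may assume that $|t|\le G_m$ for $t\in T_m$. For each $m$, cut $\{1,\ldots,n\}$ into $L_m=\lceil N_m^{1/12}\rceil$ consecutive blocks of length at most $2n/L_m$.

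The error $D_n(\mathscr G_m)$ is at most the sum of three terms. These are the error over $\mathscr R_m=\{g-\pi g\mid g\in\mathscr G_m\}$, the oscillation over $T_m$ within blocks, and the discrepancy over $T_m$ at the ends of blocks. The next three lemmas bound them in turn. Only the last depends on the coupling.

**Lemma 7.1.** *For any coupling, $ED_n(\mathscr R_m)\le C\sigma_m\psi(N_m)$.*

*Proof.* By symmetrisation and Lévy's inequality, it suffices to bound the expected suprema of $|S_n|$ and $|B_1|$ over $\mathscr R_m$. This class has envelope $2G_m$. For $s\le\varepsilon_m$ it is covered by $p_me^{H(s)}\le e^{2H(s)}$ balls of radius $s\|G_m\|_Q$. Dudley's entropy bound gives $E\sup|B_1|\le C\sigma_mI(\varepsilon_m)$.

For $S_n$ we use Theorem 2.1 of van der Vaart & Wellner (2011). Suppose that a countable class has an envelope $\tilde G\le b$, that $Ff^2<\delta^2F\tilde G^2$ for all its members, where $\delta<1$, and that $\tilde I$ is the integral of $(1+\text{uniform entropy})^{1/2}$ over $(0,\delta)$. Then

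$$E\sup|S_n|\le C\big[\tilde I\,\|\tilde G\|_F+b\tilde I^2\delta^{-2}n^{-1/2}\big].$$

Taking $\delta=3\varepsilon_m/4$ and $b=2\sigma_m(n/N_m)^{1/2}$ gives the bound $C\sigma_m[I(\varepsilon_m)+JN_m^{-1/2}/\varepsilon_m]\le C\sigma_m\psi(N_m)$. □

**Lemma 7.2.** *Consider sums of $n^{-1/2}[t(X_i)-Ft]$, or of $n^{-1/2}B_i(t)$, over an initial segment of a block. Their largest absolute value, over all segments, blocks and $t\in T_m$, has mean at most $C\sigma_mN_m^{-1/96}$.*

*Proof.* For one function and one whole block, the fourth moment is at most $C\sigma_m^4[L_m^{-2}+(L_mN_m)^{-1}]\le C\sigma_m^4L_m^{-2}$. Apply Doob's inequality and add over the $p_mL_m$ choices. The mean is at most $C\sigma_m(p_m/L_m)^{1/4}$. □

Now work in the space of vectors $x=(x_{ml})$, with $x_{ml}\in\mathbb R^{p_m}$ for $l\le L_m$, under the norm $\|x\|=\sum_{m,l}|x_{ml}|$, where $|\cdot|$ is Euclidean. Let $\xi_i$ have $(m,l)$ component $n^{-1/2}(t(X_i)-Ft)_{t\in T_m}$ if $i$ lies in the $l$th block for $m$, and zero otherwise. Define $\eta_i$ in the same way from $B_i$. Then $\xi_i$ and $\eta_i$ are centred and have the same covariance.

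**Lemma 7.3.** *The bridges can be constructed so that $E\|\sum_i\xi_i-\sum_i\eta_i\|\le C\sum_m\sigma_mN_m^{-1/24}$.*

*Proof.* Let $f$ be 1-Lipschitz for $\|\cdot\|$. Let $W$ have independent centred normal coordinates, with standard deviation $\delta_m=\sigma_mp_m^{1/2}N_m^{-1/6}$ in component $(m,l)$, and put $\bar f(x)=Ef(x+W)$. Then

$$|f-\bar f|\le E\|W\|\le\sum_mL_mp_m^{1/2}\delta_m\le2\sum_m\sigma_mN_m^{-1/24}. \tag{6}$$

Write $|x|_*^2=\sum_{m,l}|x_{ml}|^2/\delta_m^2$. Differentiating $f$ once and the density of $W$ twice shows that the third derivative of $\bar f$ in direction $x$ is bounded by $2\|x\|\,|x|_*^2$. Lindeberg's replacement argument therefore gives

$$\Big|E\bar f\Big(\sum_i\xi_i\Big)-E\bar f\Big(\sum_i\eta_i\Big)\Big|\le\sum_iE\big[\|\xi_i\|\,|\xi_i|_*^2+\|\eta_i\|\,|\eta_i|_*^2\big]. \tag{7}$$

Put $\alpha_m=G_m(X_i)/\sigma_m$. Then

$$\|\xi_i\|\le n^{-1/2}\sum_mp_m^{1/2}\sigma_m(1+\alpha_m),\qquad|\xi_i|_*^2\le n^{-1}\sum_jN_j^{1/3}(1+\alpha_j)^2 .$$

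We have $E\alpha_m^2\le1$, $\alpha_m\le(n/N_m)^{1/2}$, and $\alpha_m\alpha_j=0$ for $j\ne m$. So $E(1+\alpha_m)(1+\alpha_j)^2$ is at most $5$ when $j\ne m$, and at most $8(n/N_m)^{1/2}$ when $j=m$. For $\eta_i$, Hölder's inequality bounds all the corresponding factors by a constant. Since $\sum_jN_j^{1/3}\le Cn^{1/3}$, the right side of (7) is at most

$$C\sum_mp_m^{1/2}\sigma_m\big(n^{-1/6}+N_m^{-1/6}\big)\le C\sum_m\sigma_mN_m^{-1/24}.$$

With (6) and Kantorovich–Rubinstein duality, this gives a joint law for the two sums with the stated expected distance. Given the sample, draw $\sum\eta_i$ from its conditional law given $\sum\xi_i$. Then draw $(B_1,\ldots,B_n)$ from its conditional law given $\sum\eta_i$, which exists because the index set is countable. □

The largest discrepancies at the ends of blocks, added over $m$, are at most $\|\sum\xi_i-\sum\eta_i\|$. Theorem 2.1 follows.

### 7.2 Proofs of Theorems 3.1 and 3.2

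Recall that $G(X_1)$ has the law of $q(U)$ with $U$ uniform on $(0,1)$. The functions $g1_{A_n^c}$, which are given no Gaussian counterpart, contribute to $ED_n$ at most

$$2n^{1/2}FG1_{A_n^c}\le2n^{1/2}\int_0^{1/n}c(u)u^{-1/2}\,du . \tag{8}$$

This is bounded by the first term of (4). For any $\nu\le1/4$ it is also bounded by the right side of (5).

Given a sequence $1=N_0<N_1<\cdots$, put $R_m=\{q(N_{m+1}/n)<G\le q(N_m/n)\}$ for those $m$ with $N_m\le n$. These sets partition $A_n\cap\{G>0\}$, so the rest of $D_n$ is at most $\sum_mD_n(\mathscr G1_{R_m})$.

*Proof of Theorem 3.1.* Take $N_m=2^{2^m-1}$, and let $c_m$ be the supremum multiplying $w_m$ in (4). On $R_m$ we have $G\le c_m(n/N_m)^{1/2}$, and

$$FG^21_{R_m}\le\int_0^{N_{m+1}/n}\min\{q(u),q(N_m/n)\}^2\,du\le c_m^2\Big[1+\log\frac{N_{m+1}}{N_m}\Big]\le2^{m+1}c_m^2 .$$

So condition B holds for $\mathscr G_m=\mathscr G1_{R_m}$ with $\sigma_m=2^{(m+1)/2}c_m$. Theorem 2.1 gives (4) with $w_m=C2^{m/2}\psi(N_m)$.

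For fixed $\varepsilon$, the indicator in $\psi(N_m)$ vanishes unless $2^m\le C[1+H(\varepsilon)+\log(1/\varepsilon)]$. Summing the geometric series inside the integral,

$$\sum_mw_m\le CJ+C\int_0^1[1+H(\varepsilon)]^{1/2}[1+H(\varepsilon)+\log(1/\varepsilon)]^{1/2}\,d\varepsilon\le CJ .$$

Under (2), $c$ is bounded and each supremum in (4) tends to zero. Hence $ED_n\to0$ by dominated convergence. □

*Proof of Theorem 3.2.* Take $N_m=2^m$, $b_m=q(2^m/n)$ and $\sigma_m=2^{1/2}c(2^m/n)$. Since $F(R_m)\le2^{m+1}/n$, any envelope $G_m\le b_m1_{R_m}$ satisfies the inequalities in condition B.

Under condition C take $\mathscr G_m=\mathscr G1_{R_m}$. Under condition D let $\mathscr G_m$ consist of $b_m1_{R_m}$ and the functions $b_m1_{R_m\cap\{g>t\}}$ with $t$ rational; this class satisfies condition C. The identity

$$g1_{R_m}=-b_m1_{R_m}+\int_{-b_m}^{b_m}1_{R_m\cap\{g>t\}}\,dt$$

shows that $g1_{R_m}$ is a uniform limit of linear combinations from $\mathscr G_m$ whose coefficients have absolute sum at most 3. The summands in (1) are linear in $g$, and continuous in probability under uniform convergence. Hence $D_n(\mathscr G1_{R_m})\le3D_n(\mathscr G_m)$ almost surely.

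In both cases the indicator in $\psi(N)$ forces $\varepsilon\le aN^{-1/(24v+24)}$. Thus $\psi(N)\le CN^{-2\nu}$ for some $\nu\in(0,1/4]$. Theorem 2.1 gives the bound $C\sum_mc(2^m/n)2^{-2\nu m}$, which with (8) proves (5). □

### 7.3 Proof of Theorem 4.1

The existence statements in parts 1 and 2 follow from (4) and (5). That in part 3 follows from (5) and Potter's bounds for slowly varying functions. The converses rest on the following lemma.

**Lemma 7.4.** *Suppose that $G=\sup_g|g|$ is finite and $\sup_g|Fg|<\infty$. Any Gaussian array with $D_n=O_p(n^{1/8})$ satisfies*

$$n^{-1/2}\max_{i\le n}G(X_i)\le2D_n+o_p(n^{-1/9}).$$

*Proof.* Write $\|Y\|=\sup_g|Y(g)|$, and let $\mu_n$ be the median of $\|Y_{n1}\|$. Each summand in (1) is a difference of two partial sums, so

$$\big|G(X_i)-\|Y_{ni}\|\big|\le2n^{1/2}D_n+\sup_g|Fg|\qquad(i\le n). \tag{9}$$

Taking $i=1$ gives $\mu_n=O(n^{5/8})$. Every $Y_{n1}(g)$ has standard deviation at most $2\mu_n$, so Borell's inequality gives $\max_i\|Y_{ni}\|=O_p(\mu_n(\log n)^{1/2})$. By (9), $\max_iG(X_i)=o_p(n^{3/4})$. Hence $nF(G>n^{3/4})\to0$, and so $FG<\infty$.

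Now let $k=\lceil n^{1/2}\rceil$. The variable $k^{1/2}\|Y_{n1}\|$ has the law of $\|\sum_{i\le k}Y_{ni}\|$, which is at most

$$\sum_{i\le k}[G(X_i)+FG]+n^{1/2}D_n=O_p(n^{5/8}).$$

So in fact $\mu_n=O(n^{3/8})$. A second application of Borell's inequality and (9) completes the proof. □

If $D_n\to0$ in probability, the lemma gives $nF(G>\epsilon n^{1/2})\to0$ for every $\epsilon>0$, which is (2). If $D_n=O_p(1)$, it gives $nF(G>Cn^{1/2})\le1$ for some $C$ and all large $n$, so $\|G\|_{2,\infty}<\infty$.

Finally, if $c$ is slowly varying and $D_n=o_p(c(1/n))$, it gives $\max_iG(X_i)=o_p(q(1/n))$. This is impossible, because $F(G\ge q(1/n))\ge1/n$.

### 7.4 Proof of Theorem 4.2

**The distribution.** For $m\ge1$ let $\bar\varepsilon_m=\sup\{\varepsilon\mid h(\varepsilon)\ge20\cdot2^m\}$, with $\sup\emptyset=0$, and let $\varepsilon_m=\min\{\bar\varepsilon_m,2^{-m}\}$. Since $\sum_m2^m\bar\varepsilon_m\ge\int_{\{h\ge40\}}h/40=\infty$, we also have $\sum_m2^m\varepsilon_m=\infty$. Split the positive integers into consecutive finite intervals $I_1,I_2,\ldots$ with

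$$\sum_{m\in I_r}2^m\varepsilon_m\ge r^3 .$$

For $m\in I_r$ and each $j$ in $P_m=\{2^m,\ldots,2^{m+1}-1\}$, take a new set $R_j$ of $2^j$ points. We call these the sets of stage $r$. Give each of their points mass $1/n_r$, and let $G$ equal $\gamma_j=r^{-1}(n_r/2^j)^{1/2}$ on $R_j$.

List the sets $R_j$ by increasing stage, and within a stage by decreasing $j$. Choose the $n_r$ to grow so fast that along this list $\gamma_j$ increases, while $F(R_j)$ starts below $1/4$ and at least halves at each step. Put the remaining mass on one point, where $G=0$. If the first set with $\gamma_j>t$ has stage $r$, then $t^2F(G>t)\le2\gamma_j^2F(R_j)=2r^{-2}$. This proves (2).

**The class.** Identify the points of $\bigcup_{j\in P_m}R_j$ with distinct elements of the field of order $2^{2^{m+1}}$. Let $\chi$ be a non-trivial additive character of this field, which takes the values $\pm1$. If $\tau$ is a uniformly chosen polynomial of degree at most 3, the signs $\chi(\tau(x))$ are symmetric and four-wise independent. Let $\mathscr H_m$ consist of zero and the functions

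$$x\mapsto\varepsilon_m\sum_{j\in P_m}s_j\gamma_j1_{R_j}(x)\chi(\tau(x)),$$

for all such $\tau$ and all signs $s_j=\pm1$. It has at most $1+2^{9\cdot2^m}$ members.

Let $\mathscr G$ be the class of finite sums $\sum_mf_m$ with $f_m\in\mathscr H_m$. It has envelope $G$, and $Fg^2\le\sum_m2^m\varepsilon_m^2\le1$.

Given $\varepsilon$, let $m^*$ be the largest $m$ with $\varepsilon_m>\varepsilon$; if there is none, $H(\varepsilon)=0$. Deleting the terms with $m>m^*$ changes a member of $\mathscr G$ by at most $\varepsilon G$ at every point. Therefore

$$H(\varepsilon)\le\sum_{m\le m^*}10\cdot2^m\le20\cdot2^{m^*}\le\min\{h(\varepsilon),20/\varepsilon\}.$$

A linear combination $V$ of four-wise independent symmetric signs has $EV^4\le3(EV^2)^2$, and hence $E|V|\ge(EV^2/3)^{1/2}$. Choose the $s_j$ optimally for each $\tau$, and then average over $\tau$. For every finite signed measure $\lambda$ this gives

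$$\sup_g|\lambda g|\ge3^{-1/2}\sum_{m\in I_r}\varepsilon_m\sum_{j\in P_m}\gamma_j\Big[\sum_{x\in R_j}\lambda(\{x\})^2\Big]^{1/2}. \tag{10}$$

**The lower bound.** Fix $n=n_r$. Let $\mathscr S$ be the countable set of possible values of $S_n$, regarded as signed measures, and measure distance by the supremum over $\mathscr G$. For $s\in\mathscr S$ and a point $x$ of stage $r$, the number $n^{1/2}s(\{x\})$ is an integer.

Let $S'$ and $S''$ be independent copies of $S_n$, and put $S^*=(S'+S'')/\sqrt2$. If a point $x$ of stage $r$ occurs in neither sample, then $n^{1/2}S^*(\{x\})=-\sqrt2$, which is further than $0.4$ from every integer.

The number of such points in $R_j$ has mean $2^j(1-1/n)^{2n}\ge2^j/16$. Its variance is at most $2^j$, because the indicators are negatively correlated. By Chebyshev's inequality, with probability tending to one as $r\to\infty$, this number is at least $2^j/25$ for every set of stage $r$. On that event (10) gives

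$$\operatorname{dist}(S^*,\mathscr S)\ge\frac{0.4}{5\sqrt3\,r}\sum_{m\in I_r}2^m\varepsilon_m\ge\frac{r^2}{25}. \tag{11}$$

Now let $Z$ be centred Gaussian, and put $\beta=P\{\sup_g|S_n(g)-Z(g)|>r\}$. Take independent copies $(S',Z')$ and $(S'',Z'')$ of the pair. The process $Z^*=(Z'+Z'')/\sqrt2$ has the law of $Z$, so it is within $r$ of $\mathscr S$ with probability at least $1-\beta$. It is within $\sqrt2\,r$ of $S^*$ with probability at least $1-2\beta$. Hence

$$P\{\operatorname{dist}(S^*,\mathscr S)\le3r\}\ge1-3\beta .$$

The left side does not involve $Z$, and tends to zero by (11). So $\beta\ge1/4$ for all large $r$.

### 7.5 Proof of Theorem 5.1

Suppose that a class satisfies condition C and has an envelope of $L_2(F)$ norm at most $\beta$. For $0<s\le\beta$ it contains an $s$-net of at most $(2a\beta/s)^v$ members, and Dudley's entropy bound gives

$$E\sup_{\|f-f'\|_F\le s}|B(f)-B(f')|\le Cs[\log(2\beta/s)]^{1/2}, \tag{12}$$

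with $C$ depending on $a$ and $v$. We may adjoin zero to the class in (12). For $\mathscr G1_{A_n}$ we can take $\beta=O((\log n)^{1/2})$, since $FG^21_{A_n}\le\|G\|_{2,\infty}^2(1+\log n)$.

**Part 1.** We have $D_n=O_p(1)$, and $\sup Z_n-E\sup Z_n=O_p(1)$ by Gaussian concentration. Take $s=1/\ell_n$. The net has $p$ members with $\log p\le[v/2+o(1)]\ell_n$. The expected maximum over it is at most $(2\log p)^{1/2}$, and (12) is $o(1)$.

**Part 2.** Splitting the supremum in (5) at $u=n^{-1/2}$ gives $ED_n=o(1/\ell_n)$. Take $s=1/\log n$. Then (12) is $o(1/\ell_n)$, and for large $n$ the net has at most $(\log n)^{2v}$ members.

Delete from the net those members at which $Z_n$ has standard deviation below $(8v\ell_n)^{-1/2}$. The probability that $Z_n$ exceeds 1 at one of them is at most $(\log n)^{-2v}$. Let $U_n$ be the maximum over the remaining members. Since $M_n\to\infty$, both $M_n$ and $\sup Z_n$ equal $U_n+o_p(1/\ell_n)$.

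Nazarov's inequality (Chernozhukov *et al.*, 2017, Lemma A.1) states that the maximum of $p$ centred jointly normal variables, with standard deviations at least $\sigma$, falls in an interval of length $\delta$ with probability at most $C\delta(\log2p)^{1/2}/\sigma$. Thus

$$\sup_xP\{x<U_n\le x+\delta\}\le C\delta\ell_n , \tag{13}$$

and the first assertion follows.

For the bootstrap we use two independent copies, as in Hoeffding (1952). Write $g^\circ=g-Fg$. Apply Theorem 3.2 to the sample $(X_i,e_i,e_i')$, with $e_i'$ a second sequence of signs, and to the class of all functions $g^\circ(x)$, $eg^\circ(x)$ and $e'g^\circ(x)$. With envelope $G(x)+FG$ this class satisfies condition C and the hypothesis on $c$, and its truncation set is again $A_n$.

The three resulting Gaussian processes are uncorrelated, and hence independent. The last two have covariance $F(g_1^\circ g_2^\circ1_{A_n})$. The first acquires this covariance when we add an independent standard normal multiple of $F(g^\circ1_{A_n})=-F(g^\circ1_{A_n^c})$, a device of Bickel & Chernoff (1993). The added term is uniformly $O_p(n^{-1/2})$.

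Centring at the sample mean instead of $Fg$ changes a bootstrap process by $O_p(n^{-1/2})\sup|S_n|$, and $\sup|S_n|=O_p((\log n)^{1/2})$ by (12). So $M_n$ and the two bootstrap maxima are within $o_p(1/\ell_n)$ of three independent and identically distributed variables. By the argument above, these can be taken to satisfy (13).

Let $\Phi_n$ be their distribution function, which is continuous, and let $\Phi_n^*$ be the conditional distribution function of $M_n^*$. Uniformly in $x$,

$$P\{M_n\le x\}=\Phi_n(x)+o(1),\quad E\Phi_n^*(x)=\Phi_n(x)+o(1),\quad E\Phi_n^*(x)^2=\Phi_n(x)^2+o(1).$$

Apply Chebyshev's inequality at the $j/k$ quantiles of $\Phi_n$, for $0<j<k$, use monotonicity between them, and let $k\to\infty$.

### 7.6 Proof of Theorem 6.1

**The case $d\ge3$.** Fix $\kappa>1$ and let $A=\{G\le q(\kappa/n)\}$. The quantile function of $G1_A$ is at most $\min\{q(u),q(\kappa/n)\}$. By (5) and Potter's bounds, the class $\mathscr G1_A$ has an array with

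$$\limsup_nED_n/c(1/n)\le C\kappa^{-\nu}.$$

Its functions have norm at most 1, and its envelope has norm at most a power of $\log n$. By (12) its Gaussian process is therefore uniformly $O_p(\ell_n^{1/2})=o_p(c(1/n))$.

Outside $A$, the centring term $n^{1/2}Fg_\theta1_{A^c}$ is at most $\kappa^{1/2}$ by the Cauchy–Schwarz inequality. There are $O_p(1)$ observations outside $A$, and at least one with limiting probability $1-e^{-\kappa}$. Their norms tend to infinity and their directions are independent and uniform, so their mutual distances tend to infinity in probability. Provided there is at least one,

$$\sup_\theta\sum_{X_i\notin A}G(X_i)e^{-|\theta-X_i/2|^2}=[1+o_p(1)]\max_{i\le n}G(X_i).$$

Letting $\kappa\to\infty$ gives $M_n=n^{-1/2}\max_iG(X_i)+o_p(c(1/n))$. The tail of $G$ is regularly varying with index $-2$, so $P\{\max_iG(X_i)\le xq(1/n)\}\to\exp\{-x^{-2}\}$, as required.

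**The case $d=2$.** Here $c\equiv1$ on $(0,1)$, and $A_n=\{|x|\le2\rho_n\}$ with $\rho_n=(\frac12\log n)^{1/2}$. We use three facts:

- $Fg_\theta g_\eta=e^{-|\theta-\eta|^2/2}$, so that $\|g_\theta-g_\eta\|_F\le|\theta-\eta|$;
- $Fg_\theta=e^{-|\theta|^2/2}$;
- $g_\theta^2\,dF$ is the $N(2\theta,I)$ law.

Let $\Theta_n=\{|\theta|\le\rho_n-\ell_n\}$. We first bound $S_n$ outside $\Theta_n$, using the array for the whole class, which has $D_n=O_p(1)$. For $|\theta|\ge\rho_n+\ell_n$ we have $\|g_\theta1_{A_n}\|_F\le e^{-\ell_n^2}$, so $Z_n$ is uniformly $o_p(1)$ there by (12). The remaining annulus has a $1/\ell_n$-net of $O(\rho_n\ell_n^3)$ points, and $2\log\rho_n\sim\ell_n$. Arguing as in part 1 of Theorem 5.1,

$$\sup_{\theta\notin\Theta_n}S_n(g_\theta)\le[1+o_p(1)]\ell_n^{1/2}. \tag{14}$$

Next apply Theorem 3.2 to the subclass indexed by $\Theta_n$. Its smallest envelope is

$$G(x)\exp\{-(|x|/2-\rho_n+\ell_n)_+^2\}.$$

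This increases with $|x|$, so the truncation set is still $A_n$, and the envelope has norm $O(\rho_n)$. At $u=e^{-y^2/2}$ we now have $c(u)=\exp\{-(y/2-\rho_n+\ell_n)_+^2\}$. If $y\ge2\rho_n-\ell_n$ this is at most $e^{-\ell_n^2/4}$, and otherwise $nu\ge e^{\rho_n\ell_n}$. So (5) is $o(1/\ell_n)$.

On $\Theta_n$ we have $\|g_\theta1_{A_n^c}\|_F\le e^{-\ell_n^2}$, so by (12) the truncation can be removed at a cost of $o_p(1/\ell_n)$. Thus, for a bridge $B$ depending on $n$,

$$\sup_{\Theta_n}S_n(g_\theta)=\sup_{\Theta_n}B(g_\theta)+o_p(1/\ell_n).$$

Let $W(\theta)=B(g_\theta)+\zeta e^{-|\theta|^2/2}$, with $\zeta$ an independent standard normal variable. This field is stationary with covariance $e^{-|\theta-\eta|^2/2}$. By the limit theorem for maxima of homogeneous Gaussian fields (Piterbarg, 1996, section 14), for discs $\Theta_n$ of area $|\Theta_n|\to\infty$ and levels $u_n\to\infty$,

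$$P\Big\{\sup_{\Theta_n}W\le u_n\Big\}\to\exp\{-e^{-x}\}\quad\text{when}\quad(2\pi)^{-3/2}|\Theta_n|\,u_ne^{-u_n^2/2}\to e^{-x}.$$

As $|\Theta_n|\sim(\pi/2)\log n$, this holds for $u_n^2=2\ell_n+\log\ell_n-\log16\pi+2x$. In particular $\sup_{\Theta_n}W\sim(2\ell_n)^{1/2}$ in probability.

On $|\theta|\le\ell_n$ both $W(\theta)$ and $B(g_\theta)$ are uniformly $O_p((\log\ell_n)^{1/2})$. Elsewhere they differ by at most $|\zeta|e^{-\ell_n^2/2}$. Together with (14), this gives $M_n=\sup_{\Theta_n}W+o_p(1/\ell_n)$, and the theorem follows.
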